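# Sharp measurement thresholds for greedy joint thresholding in shift dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Thresholding (JT) recovers sparse supports linked by unknown transformations. In a large network, the number $M$ of Gaussian measurements it needs per sensor does not depend on the dictionary size $K$. Its greedy version, which aligns one sensor at a time, was introduced without a guarantee. We determine how much of the guarantee survives when the dictionary consists of orthogonal copies of the $l$ cyclic shifts of one waveform, no two of them collinear. The signals have fixed sparsity $S$, equal coefficients and at most one atom per copy.

For a fixed zero-mean waveform, the greedy decoder has a sharp threshold at
$$M=\frac{S\log K}{\sigma^2\log\log\log K},$$
where $\sigma^2$ is the variance of the autocorrelation of the waveform. This holds for networks of $(\log K)^{1/4}$ to $(\log K)^2$ sensors. It holds for all larger networks under a width condition that is automatic for $S=1$. In an example with slowly growing $l$, no number of sensors improves on the threshold of two. In the standard basis with $S=1$, the large-network threshold is bounded in $K$ but grows as $2l^2\log l$, against $O(\log l)$ for JT. Finally, we find the exact exponent of the number of score evaluations needed by adaptive search, for zero-mean waveforms, uniform shifts, $\log K$ to $(\log K)^2$ sensors and $\log\log K\ll M\ll\log K$.

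## 1 Introduction

Distributed compressed sensing uses the correlation between signals to reduce the number of measurements taken by each sensor [2]. For a common support, the tradeoff between sensors and measurements is well understood [4], and there are also results for a few disjoint supports [5]. Fawzi, Tošić and Frossard [1] let the supports differ by unknown transformations, and extend the thresholding decoder of [3] to this model. With $l$ candidate transformations per sensor, their JT decoder needs $O(\log l)$ measurements per sensor in a large network, whatever the size of the dictionary. Since JT tries exponentially many combinations, their experiments use Greedy JT (GJT), which fixes one transformation at a time. They note that its early decisions may be wrong, and observe a small loss in simulations. We know of no earlier analysis of GJT.

In this paper, we show that the guarantee of JT does not extend to GJT, and we compute what replaces it for equal-coefficient signals of fixed sparsity in a family of shift dictionaries. For a fixed zero-mean waveform satisfying a width condition, arbitrarily many sensors save only a factor of order $\log\log\log K$ over independent thresholding. JT saves a factor of order $\log K$ on the same signals. We also treat waveforms of nonzero mean, and searches other than the greedy one.

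Sequential alignment to a running average is classical in electron microscopy [6]. The closest rigorous work is the analysis of "Einstein from noise" by Balanov, Huleihel and Bendory [7], who show that pure noise aligned to a fixed template correlates with it. We use the same effect. Here, however, a signal is present and the decoder builds its own template. The question is whether the signal is found before a template made of noise becomes permanent. The triple logarithm comes from applying the Darling–Erdős theorem [8] to this race.

## 2 Problem formulation

We use the sensing model of [1]. Sensor $j$ observes $s_j=A_jy_j$, where the matrices $A_j\in\mathbb R^{M\times N}$ are independent with i.i.d. $\mathcal N(0,1/M)$ entries.

The signals are images with $n$ rows and $l\ge2$ columns. Fix a unit vector $\varphi\in\mathbb R^l$, the *waveform*. For $1\le b\le n$ and $g\in\mathbb Z_l$, the atom $\varphi_{b,g}$ contains $\varphi$, cyclically shifted by $g$, in row $b$, and vanishes elsewhere. Thus $K=N=nl$. For a set of atoms $\Gamma$, we write $\Gamma+h$ for its horizontal shift by $h$.

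Let $c(g)=\varphi_{b,0}\cdot\varphi_{b,g}$ be the autocorrelation. With $G$ uniform on $\mathbb Z_l$, define
$$\bar c=\mathbb E\,c(G)=\frac1l\Big(\sum_x\varphi(x)\Big)^2,\qquad \sigma^2=\operatorname{Var}c(G),\qquad \gamma=1-\max_{g\ne0}|c(g)|.$$

The reference support $\Delta_1^*$ consists of $S$ atoms in distinct rows. We call these rows, and all the atoms in them, *active*. The other supports are $\Delta_j^*=\Delta_1^*+g_j$ for unknown shifts $g_j$, with $g_1=0$. The signal $y_j$ is the sum of the atoms of $\Delta_j^*$ divided by $\sqrt S$. All $l^{J-1}$ vectors of shifts are candidates. The recovery rate with $J$ sensors is
$$R_J=\frac1{SJ}\sum_{j=1}^J|\Delta_j^*\cap\widehat\Delta_j|.$$

We write $L=\log K$ and $\mu=\sqrt{M/S}$. Unless stated otherwise, limits are taken as $K\to\infty$ with $S$ fixed and $l\le\log L$. "With high probability" (w.h.p.) means with probability tending to one.

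## 3 Greedy joint thresholding algorithm

Let $Z_j(b,g)=\sqrt M\,s_j\cdot A_j\varphi_{b,g}$. For a set $I$ of sensors and shifts $h=(h_i)_{i\in I}$, the *entry* of the atom $\varphi_{b,g}$ is
$$D_{I,h}(b,g)=\sum_{i\in I}Z_i(b,g+h_i).\tag{1}$$
The *score* is the sum of the $S$ largest entries. Up to the factor $\sqrt M$, this is the score of [1], which JT maximizes over all vectors of shifts.

> **Algorithm 1: GJT [1]**
>
> 1. Set $h_1=0$.
> 2. For $j=2,\dots,J$, keep $h_1,\dots,h_{j-1}$ and choose $h_j$ to maximize the score of $I=\{1,\dots,j\}$. Let $\Gamma_j$ be the $S$ atoms with the largest entries.
> 3. Output $\widehat\Delta_j=\Gamma_J+h_j$ for $1\le j\le J$.

Ties between shifts are broken by an independent uniform priority order at each step. A run with $J$ sensors is the beginning of any longer run, so all the $R_J$ are defined on one probability space.

We compare GJT with the *blind run*, which is Algorithm 1 with the active rows deleted and the same priorities. Let $B_j$ be the $S$-th largest entry at step $j$ of the blind run, minimized over the $l$ candidates for $h_j$. An active atom must reach $B_j$ to affect that step.

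## 4 Theoretical analysis

Two conditions on the waveform appear in the analysis.

- **Margin.** We always assume $\gamma>0$. The thresholding and positivity assumptions of [1] then hold with $\eta=\gamma/(2\sqrt S)$.
- **Width.** Let $w(\Gamma)=\mathbb E\max_h\sum_{\psi\in\Gamma+h}\xi\cdot\psi$, where $\xi$ is standard Gaussian. Where stated, we assume
$$\delta:=\min_{|\Gamma|=S}w(\Gamma)-\max_{|\Gamma|=S-1}w(\Gamma)>0.\tag{2}$$

Condition (2) always holds for $S=1$, where $\delta$ is the width $w$ of one atom. Section 5 gives examples for every $S$. We set
$$v=\frac{\delta}{1+S\sqrt{2(S-1)}},\qquad r_j=\|s_j\|_2,\qquad \rho_j^2=\sum_{i\le j}r_i^2,\qquad \kappa_M=\mathbb E\,r_j\in[3^{-1/2},1].$$

For JT, Theorem 4.1 of [1] gives $\mathbb P(R_J<1-\alpha)\le4SJKl^{J-1}e^{-CMJ\eta^2\alpha^2}$, with $C$ an absolute constant. Hence JT reaches the rate $1-\alpha$ w.h.p. as soon as
$$J\ge3L\qquad\text{and}\qquad M\ge\frac{8S\log l}{C\gamma^2\alpha^2}.\tag{3}$$
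By comparison, independent thresholding has threshold $2S\log K$, and JT with two sensors has threshold $S\log K$ (Appendix B, step 6).

Our analysis rests on the following description of the blind run.

**Lemma 4.1.** *The blind shifts $h_2,h_3,\dots$ are i.i.d. uniform, and independent of all the $Z_j(b,g)$ with $b$ active. W.h.p.,*
$$B_j\ge\rho_j\sqrt{2L-10\log L}\qquad\text{for all }2\le j\le L^2.\tag{4}$$
*If $v\ge v_0$ for a constant $v_0>0$, then w.h.p. also*
$$B_j\ge(\kappa_Mv_0-o(1))\,j\qquad\text{uniformly in }j\ge\sqrt L.\tag{5}$$

The lemma is proved in Appendix A. It leads to our main result.

**Theorem 4.1 (Zero-mean waveforms).** *Fix $S$, $l$, a waveform with $\bar c=0$, and $0<\varepsilon<1$. Let*
$$M^*=\frac{S\log K}{\sigma^2\log\log\log K}.$$
*The recovery rate of GJT satisfies the following.*

1. *If $M\ge(1+\varepsilon)M^*$, then $\inf_{J\ge L^{1/4}}R_J\to1$ in probability.*
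2. *If $M\le(1-\varepsilon)M^*$, then w.h.p. $R_J=0$ for all $2\le J\le L^2$. Under condition (2), w.h.p. $R_J=0$ for all $J\ge2$ simultaneously.*

The proof is in Appendix B. The value of $M^*$ can be read from the lemma. While the decoder is blind, each active entry is essentially $\mu$ times a centered random walk, and must reach the level $\sqrt{2jL}$. With unlimited time, the law of the iterated logarithm would make it do so. By (5), it has only polynomially many steps in $L$ before the noise template escapes. Its best excursion in that time has height about $\mu\sigma\sqrt{2j\log\log L}$, and equating the two levels gives $M^*$.

When the waveform has nonzero mean, the walk has a drift, which competes with the speed of the noise template.

**Theorem 4.2 (Waveforms of nonzero mean).** *Fix $S$, $l$, $M$ and a waveform with $\bar c>0$.*

1. *If (2) holds and $\mu\bar c<\kappa_Mv$, then w.h.p. $R_J=0$ for all $J\ge2$.*
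2. *For $S=1$, where $v=w$, this bound is exact. If $\sqrt M\,\bar c>\kappa_Mw$, then for every $n$, almost surely,*
$$\lim_{J\to\infty}R_J\ge1-l(1-\gamma/2)^{M/2}.$$

The proof is in Appendix C.

One may try to improve GJT by restarts, beam search or local search. To cover all such rules, define an *evaluation* as a query $(I,h)$, with $I\neq\varnothing$, that returns the positions and values of the $S$ largest entries in (1). A *search* is an adaptive randomized procedure that sees the data only through evaluations. Both JT and GJT select their supports by searches. Let
$$\Lambda(\theta)=\log\mathbb E\,e^{\theta c(G)},\qquad \nu^2=\sup_{\theta>0}\frac{2\Lambda(\theta)}{\theta^2}.$$
When $\bar c=0$, we have $\sigma^2\le\nu^2\le1$.

**Theorem 4.3 (Arbitrary searches).** *Fix $S$, $l$, a waveform with $\bar c=0$, and $0<\varepsilon<1$. Assume $L\le J\le L^2$, $M/\log L\to\infty$ and $M/L\to0$. Let $g_2,\dots,g_J$ be independent and uniform.*

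1. *For every search with at most $K^{(1-\varepsilon)S/(\nu^2M)}$ evaluations, w.h.p. no evaluation returns an active atom.*
2. *There is a nonadaptive search with $\lceil K^{(1+\varepsilon)S/(\nu^2M)}\rceil$ evaluations, one of which w.h.p. returns exactly $\Delta_1^*$.*

The proof is in Appendix D. In this range of parameters, a polylogarithmic number of evaluations therefore requires $M=\Omega(\log K/\log\log K)$.

## 5 Examples

### 5.1 Standard basis

Let $\varphi=(1,0,\dots,0)$, so that $\gamma=1$ and $\bar c=1/l$. Every set of $S-1$ atoms has width at most $\sqrt{2(S-1)\log l}$. A set $\Gamma$ of $S$ atoms meets $\Gamma+h$ for at most $S^2$ values of $h$, so it has at least $l/S^2$ pairwise disjoint shifts. These give independent $\mathcal N(0,S)$ sums, and hence $w(\Gamma)\ge(1-o(1))\sqrt{2S\log l}$. Therefore
$$\delta\ge\big(\sqrt S-\sqrt{S-1}-o(1)\big)\sqrt{2\log l}\qquad(l\to\infty).\tag{6}$$

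By Theorem 4.2, for each $S$ and each sufficiently large fixed $l$, GJT fails for all $J$ when $M\le c_Sl^2\log l$, where $c_S>0$ depends only on $S$. For $S=1$, the threshold is $(2+o(1))\,l^2\log l$ as $l\to\infty$, since $\kappa_M\to1$.

The number of candidates grows at the exponential rate $\beta=\log l$. The requirement of JT is linear in $\beta$, whereas that of GJT for $S=1$ is $(2+o(1))\beta e^{2\beta}$.

### 5.2 Centered spikes

Let $l\ge3$ and let $\varphi$ be proportional to $(l-1,-1,\dots,-1)$. Then $c(g)=-1/(l-1)$ for $g\ne0$, $\bar c=0$ and $\sigma^2=1/(l-1)$. Subtracting row means changes each Gaussian sum by a centered term that does not depend on $h$. All widths are thus those of Section 5.1 multiplied by $\sqrt{l/(l-1)}$, and (6) still holds.

For $l=3$ and $S=1$, the waveform is a sampled cosine. JT needs a constant number of measurements, and GJT has threshold $2\log K/\log\log\log K$. If $l$ grows slowly, even this gain disappears.

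**Corollary 5.1 (No gain beyond two sensors).** *Fix $S$ and $0<\varepsilon<1$, and take centered spikes with $l=\lfloor\log\log n\rfloor$.*

1. *If $M\le(1-\varepsilon)S\log K$, then w.h.p. GJT has $R_J=0$ for all $J\ge2$.*
2. *If $M\ge(1+\varepsilon)S\log K$, then $\inf_{J\ge L^{1/4}}R_J\to1$ in probability.*

The proof is in Appendix E. On these signals, JT needs only $O(\log\log\log K)$ measurements by (3).

## 6 Conclusion

On shift dictionaries, greedy alignment can lose almost all the advantage of joint thresholding. Under the width condition, additional sensors do not repair the loss, because they reinforce a support chosen from noise.

These results concern decoders built on the thresholding score. They are not information-theoretic bounds, since exhaustive search identifies a fixed noiseless $S$-sparse signal from $S+1$ measurements. They are also asymptotic, and do not contradict the simulations of [1]. We leave open whether (2) can be removed, and the exact threshold for $\bar c>0$ and $S\ge2$.

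## Appendix A: Proof of Lemma 4.1

The appendices use the following classical facts. Here $\Sigma_j=X_1+\dots+X_j$ is a sum of independent variables.

- **Hájek–Rényi [9].** If the $X_i$ are centered and $u_j>0$ is nondecreasing, then $\mathbb P(\exists j:|\Sigma_j|\ge u_j)\le\sum_i\operatorname{Var}(X_i)/u_i^2$.
- **Darling–Erdős [8].** If the $X_i$ are i.i.d., bounded and centered with variance $\sigma^2>0$, then $\max_{j\le k}\Sigma_j/\sqrt{2j\log\log k}\to\sigma$ in probability.
- **Maximal inequality for averages.** If the $X_i$ are i.i.d. and nonnegative, then $\mathbb P(\sup_j\Sigma_j/j>t)\le\mathbb EX_1/t$.
- **Gaussian concentration [10].** If $f$ is $a$-Lipschitz, then $\mathbb Ee^{t(f(\xi)-\mathbb Ef)}\le e^{t^2a^2/2}$ for all real $t$.

The proof has four steps.

**1. The law of the data.** Let $P_j$ be the projection orthogonal to $y_j$. Since $A_jP_j$ is independent of $s_j$, we can write
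$$\sqrt M A_j^{\mathsf T}s_j=\sqrt M\,r_j^2y_j+r_jP_j\xi_j.$$
Here $Mr_j^2\sim\chi^2_M$, the $\xi_j$ are standard Gaussian, and all these variables are independent. Relabel the atoms so that $\Delta_1^*=\{\varphi_{b,0}:b\le S\}$. Then
$$Z_j(b,g)=\begin{cases}\mu r_j^2c(g-g_j)+r_j\,\xi_j\cdot P_j\varphi_{b,g},&b\le S,\\ r_j\,\xi_j\cdot\varphi_{b,g},&b>S.\end{cases}\tag{7}$$
The first line involves only the active rows of $\xi_j$.

Shifting the columns of the $j$-th image, and replacing $h_j$ by $h_j-g_j$, preserves the law of the recovery rates. We may therefore take all $g_j=0$, except in Appendix D.

For $b\le S$, let $e_j(b,g)=Z_j(b,g)-\mu c(g-g_j)$ and $a_j=\max_{b\le S,\,g}|e_j(b,g)|$. Each $e_j(b,g)$ is centered with variance at most $2/S+1\le3$. The $a_j$ are i.i.d. and $\mathbb Ea_j^2\le3Sl$.

Hájek–Rényi with $u_j=t\max(j,\sqrt L)$ shows that w.h.p., uniformly in $j\ge\sqrt L$,
$$\rho_j^2=(1+o(1))j,\qquad\sum_{i=2}^{j-1}r_i=(\kappa_M+o(1))j.\tag{8}$$
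If $M\to\infty$, the first relation holds uniformly in $j\ge1$, because $\operatorname{Var}r_j^2=2/M$. If $M$ is constant, $\inf_j\rho_j^2/j$ is almost surely positive, and its law does not depend on $K$.

**2. Inactive entries under arbitrary shifts.** Let $\rho_I^2=\sum_{i\in I}r_i^2$. We claim that the following hold w.h.p.

- **(F1)** For every nonempty $I\subset\{1,\dots,\lfloor L^2\rfloor\}$ and every $h$, at least $S$ inactive entries are at least $\rho_I\sqrt{2L-10\log L}$.
- **(F2)** For every $j\ge1$ and every $h$, all inactive entries for $I=\{1,\dots,j\}$ are at most $\rho_j\sqrt{2L+4j\log L}$.

Condition on the $r_i$ and fix $(I,h)$. The variables $D_{I,h}(b,0)/\rho_I$, $b>S$, are independent standard Gaussians. Each exceeds $\sqrt{2L-10\log L}$ with probability $\Omega(L^{4.5}/K)$. The number that do so is binomial with mean at least $L^4$, for large $K$. It is less than $S$ with probability at most $e^{-L^4/8}$. There are at most $(l+1)^{L^2}$ pairs $(I,h)$, which proves (F1) and hence (4).

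The probability that (F2) fails is at most $\sum_{j\ge1}Kl^je^{-L-2j\log L}=o(1)$.

**3. The blind shifts.** Condition on all the $r_i$, on the active rows of all the $\xi_i$, and on the data and priorities used before step $j$. The inactive part of $\xi_j$ still has a shift-invariant law. Shifting it permutes the $l$ candidate scores cyclically. So $h_j$ is conditionally uniform, which proves the first assertion of the lemma.

**4. Linear growth.** Condition on the $r_i$. Let $F_k(j)$ be the sum of the $k$ largest entries after step $j$ of the blind run. Let $\Gamma_j$ be its $S$ leading atoms, also for $j=1$. Put
$$f(\Gamma,\xi)=\max_h\sum_{\psi\in\Gamma+h}\xi\cdot\psi,\qquad t_j=2\sqrt{\log(jL)}.$$
The function $f(\Gamma,\cdot)$ is $|\Gamma|$-Lipschitz with mean $w(\Gamma)$. Write $w^-$ and $w^+$ for the minimum and the maximum in (2).

Keeping the previous atoms and choosing the best shift for them shows that
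$$F_S(i)\ge F_S(i-1)+r_if(\Gamma_{i-1},\xi_i).$$
The set $\Gamma_{i-1}$ is independent of $\xi_i$, and $F_S(1)\ge0$ on (F1). Apply Gaussian concentration successively to the increments. On (F1), outside an event of probability $(jL)^{-2}$,
$$F_S(j)\ge w^-\sum_{i=2}^jr_i-S\rho_jt_j.$$

For a fixed set $\Gamma$ of $S-1$ inactive atoms, the sum of the entries is at most
$$r_1\sum_{\psi\in\Gamma}\xi_1\cdot\psi+\sum_{i=2}^jr_if(\Gamma,\xi_i),$$
whatever the shifts. There are at most $K^{S-1}$ such sets. So, outside an event of probability $(jL)^{-2}$,
$$F_{S-1}(j)\le w^+\sum_{i=2}^jr_i+S\rho_j\big(\sqrt{2(S-1)L}+t_j\big).$$

The smallest entry in $\Gamma_{j-1}$ is $F_S(j-1)-F_{S-1}(j-1)$. Outside an event of probability $Sl(jL)^{-2}$, no candidate at step $j$ lowers an entry of $\Gamma_{j-1}$ by more than $r_jt_j$. The exceptional probabilities sum to $o(1)$. With $C_S=S\sqrt{2(S-1)}$, we obtain w.h.p., for all $j\ge2$,
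$$B_j\ge\delta\sum_{i=2}^{j-1}r_i-C_S\rho_j\sqrt L-3S\rho_jt_j.$$

By (8), uniformly in $j\ge\sqrt L$,
$$B_j+C_S\rho_j\sqrt L\ge\big((1+C_S)\kappa_Mv_0-o(1)\big)j.$$
For $j\le L^2$ we have $\rho_j\sqrt L\le B_j$ by (4). For $j>L^2$ we have $\rho_j\sqrt L=o(j)$. Both cases give (5). ∎

## Appendix B: Proof of Theorem 4.1

For a sequence of shifts, put
$$U_j(g)=\sum_{i\le j}c(g+h_i),\qquad U_j^*=\max_gU_j(g).$$
Steps 1 to 4 allow the waveform and $l\le\log L$ to vary with $K$, provided $\gamma$ stays bounded away from zero.

**1. Active entries along the blind run.** Use the blind shifts $h_1,\dots,h_{j-1}$. Let $H_j$ be the largest active entry at step $j$, over all candidates for $h_j$. If $H_j<B_j$ for $2\le j\le J$, then by induction GJT coincides with the blind run up to step $J$. In that case $\Gamma_J$ is inactive and $R_J=0$.

Let $u_j=L^{1/4}\sqrt j\log(2j)$, so that $\sum_ju_j^{-2}=O(L^{-1/2})$. By Lemma 4.1, given the blind shifts, the variables $e_i(b,g+h_i)$ are centered and independent over $i$. Apply Hájek–Rényi to these $Sl$ sequences, and to the $l$ sequences $(c(g+h_i)-\bar c)_{i\ge2}$. Apply Markov's inequality to each $a_j^2$. W.h.p., for all $j$,
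$$H_j\le\mu(U_{j-1}^*+1)+2u_j,\qquad U_j^*\le\bar c\,j+1+u_j.\tag{9}$$
We will use the following uniform estimates:
$$u_j=o(\sqrt{jL})\ \ (j\le L^2),\qquad u_j=o(j)\ \ (j\ge L^{3/4}),\qquad \sqrt L\,u_j=o(j)\ \ (j>L^2).\tag{10}$$

**2. A criterion for failure.** Suppose that $\bar c=0$, that $\mu^2\le L$, and that w.h.p. the blind shifts satisfy
$$\mu(U_{j-1}^*+1)\le\big(\sqrt{1-\varepsilon}+o(1)\big)\sqrt{2jL}\qquad(2\le j\le L^2).\tag{11}$$
We show that w.h.p. $H_j<B_j$ for $2\le j\le L^2$, and for all $j\ge2$ if $v\ge v_0>0$.

By passing to subsequences, we may assume that $M\to\infty$ or that $M$ is constant. Consider first $j\le L^2$.

- If $M\to\infty$, then $B_j\ge(1-o(1))\sqrt{2jL}$ by (4), and (9)–(11) give the claim.
- If $M$ is constant, then $H_j=O(u_j)=o(\sqrt{jL})$. Also $B_j\ge\rho_j\sqrt L$, and $\inf_j\rho_j^2/j$ is bounded away from zero in probability.

For $j>L^2$, we have $H_j=O(\sqrt L\,u_j)=o(j)$, and (5) applies.

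**3. One contact aligns the next sensors.** Suppose now that $\mu\ge L^{2/5}$. Put
$$m=\lfloor L^{1/4}\rfloor,\qquad\omega=m\log L=o(\mu),\qquad\lambda_j=\rho_j\sqrt{2L}.$$
W.h.p., (F1) and (F2) hold together with
$$\sum_{i\le j}a_i\le j\log L\ \text{ and }\ \rho_j^2\le2j\quad\text{for all }j,\qquad\max_{j\le m}|r_j^2-1|\le\frac1{\log L}.\tag{12}$$
These bounds follow respectively from the maximal inequality for averages, the remark after (8), and Chebyshev's inequality. Steps 3 and 4 are deterministic on this event.

Let $j\le m$ and take any shifts. The $S$ largest inactive entries equal $\lambda_j+o(1)$, by (F1) and (F2). For each $g$, the $S$ active atoms $\varphi_{b,g}$ have entries within $\omega$ of $\mu U_j(g)$. Hence
$$\big|\,\text{score}/S-\max\{\lambda_j,\mu U_j^*\}\,\big|\le\omega.\tag{13}$$

From now on, use the shifts chosen by GJT. Call $j$ a *contact* if $\mu U_j^*\ge\lambda_j-2\omega$. If $j<m$ is a contact, then $\lambda_j\le\mu j+2\omega$, so
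$$\lambda_{j+1}-\lambda_j\le\frac{\lambda_jr_{j+1}^2}{2\rho_j^2}\le\Big(\frac12+o(1)\Big)\mu.$$
Some candidate for $h_{j+1}$ increases $U^*$ by one. By (13), the chosen candidate therefore satisfies
$$\max\{\lambda_{j+1},\mu U_{j+1}^*\}\ge\mu(U_j^*+1)-2\omega>\lambda_{j+1}.$$
Thus $j+1$ is a contact, and $U_{j+1}^*\ge U_j^*+1-2\omega/\mu$.

Let $g$ maximize $U_{j+1}$. The last inequality forces
$$c(g+h_{j+1})\ge1-2\omega/\mu,\qquad U_j(g)\ge U_j^*-2\omega/\mu.\tag{14}$$
For large $K$ we have $4\omega/\mu<\gamma$. The first inequality in (14) then gives $h_{j+1}=-g$. By the second, $U_{j+1}(g)$ exceeds every other value of $U_{j+1}$ by at least $\gamma-2\omega/\mu>2\omega/\mu$. Applying (14) at the next step shows that the maximizer stays the same.

A contact at a time $\tau\le\sqrt m$ therefore yields one $g$ such that $h_j=-g$ for all $\tau<j\le m$.

**4. The alignment is permanent.** Assume such a contact, and let $W_j=\#\{i\le j:h_i\ne-g\}$. We prove by induction that
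$$W_j\le\sqrt m+\frac2{\gamma\mu}\sum_{i\le j}a_i\qquad(j\ge m-1).\tag{15}$$
Step 3 gives this for $j=m-1$. Suppose it holds for $j-1$, with $j\ge m$. Then $W_{j-1}\le\zeta j$, where $\zeta=m^{-1/2}+2\log L/(\gamma\mu)=o(1)$. By (12) and (F2), for every candidate $h_j$ and uniformly in $j\ge m$:

- the atoms of $\Delta_1^*+g$ have entries at least $(1-o(1))\mu j$;
- the other active atoms have entries at most $(1-\gamma+o(1))\mu j$;
- the inactive entries are at most $\sqrt{2j(2L+4j\log L)}=o(\mu j)$.

So the leading atoms are $\Delta_1^*+g$ for every candidate, and $h_j$ maximizes $\sum_{b\le S}Z_j(b,g+h)$. Comparing with $h=-g$ gives $\mu c(g+h_j)+a_j\ge\mu-a_j$. Hence $h_j\ne-g$ requires $a_j\ge\gamma\mu/2$, which proves (15).

For $J\ge m$ we have $\Gamma_J=\Delta_1^*+g$, so every sensor with $h_i=-g$ is decoded exactly. Thus a contact by time $\sqrt m$ implies $\inf_{J\ge m}R_J\ge1-\zeta$.

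**5. The threshold.** Fix the waveform, with $\bar c=0$. Along the blind run, Darling–Erdős gives, for each $g$,
$$\max_{j\le k}\frac{U_j(g)}{\sqrt j}=(1+o(1))\,\sigma\sqrt{2\log\log L}\tag{16}$$
w.h.p., both for $k=\lfloor L^2\rfloor$ and for $k=\lfloor\sqrt m\rfloor$.

If $M\le(1-\varepsilon)M^*$, then $\mu=o(\sqrt L)$, and (16) implies (11). Step 2 proves part 2.

If $M\ge(1+\varepsilon)M^*$, then $\mu\ge L^{2/5}$. By (16), w.h.p. the blind shifts satisfy $\mu U_\tau^*\ge\lambda_\tau$ for some $\tau\le\sqrt m$. If GJT chooses the blind shifts up to $\tau$, then $\tau$ is a contact.

Otherwise, let $j\le\tau$ be the first step at which the shifts differ. We claim that the set $\Gamma_j$ of GJT contains an active atom. If it did not, the shift chosen by GJT would have equal full and blind scores. Every full score is at least the corresponding blind score. The blind maximizers would thus form a subset of the full maximizers containing this shift. The common priority order would select it in both runs, a contradiction.

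Some active entry is therefore at least the $S$-th largest inactive entry. This gives $\mu U_j^*+\omega\ge\lambda_j-\omega$, so $j$ is a contact. Steps 3 and 4 prove part 1. ∎

**6. One or two sensors.** We justify the comparison made in Section 4. For $j\in\{1,2\}$, the $S$ largest inactive entries are w.h.p. $(1+o(1))\rho_j\sqrt{2L}$. The atoms of $\Delta_1^*$ have entries $j\mu+O(\log L)$ under the correct shifts. Any other combination of an active atom and shifts gives at most $(j-\gamma)\mu+O(\log L)$. The threshold is therefore $\mu^2=2L/j$, that is, $M=2SL/j$.

## Appendix C: Proof of Theorem 4.2

**1. Failure.** For $j\le L^{3/4}$, (9) gives $H_j\le\mu j+2u_j=o(\sqrt{jL})$. W.h.p. this is below $B_j\ge\rho_j\sqrt L$ for all such $j$. For $j\ge L^{3/4}$, (9) and (10) give $H_j\le(\mu\bar c+o(1))j$, which is below $B_j$ by (5). Step 1 of Appendix B concludes.

**2. Success for $S=1$.** Fix $n$. The average entry of the active row at step $j$ is $\sum_{i\le j}l^{-1}\sum_gZ_i(1,g)$, whatever the shifts. Almost surely, it equals $(\mu\bar c+o(1))j$ as $j\to\infty$. Every inactive entry is at most
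$$\max_{b>1}\sum_{i\le j}\max_gZ_i(b,g)=(\kappa_Mw+o(1))j.$$
So from some step on, the largest entry is active for every candidate.

Let $D_{j-1}$ denote the entries after step $j-1$. Each subsequent step maximizes $D_{j-1}(1,g)+Z_j(1,g+h)$ over $(g,h)$. The two terms can be maximized separately, and their maximizers are almost surely unique by (7). Hence $g$ no longer changes, and $g+h_j$ maximizes $Z_j(1,\cdot)$. By the strong law, $R_J$ converges to the probability that this maximizer is $0$.

By (7), $Z_1(1,0)=\sqrt M r_1^2$. For $g\ne0$ and $c=c(g)$, the variable $Z_1(1,g)$ is, given $r_1$, Gaussian with mean $\sqrt Mr_1^2c$ and variance $r_1^2(1-c^2)$. Therefore
$$\mathbb P\big(Z_1(1,g)\ge Z_1(1,0)\big)\le\mathbb E\exp\Big(-\frac{Mr_1^2(1-c)}{2(1+c)}\Big)=\Big(\frac{1+c}2\Big)^{M/2}\le\Big(1-\frac\gamma2\Big)^{M/2}.$$
A union bound over $g$ finishes the proof. ∎

## Appendix D: Proof of Theorem 4.3

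Let $q=L/(\mu^2\nu^2)$. Then $q\to\infty$ and $q=o(L)$, and the two budgets are $e^{(1\mp\varepsilon)q}$, up to rounding. Since $\log J=o(M)$, the chi-square tail bound gives $\max_{i\le J}|r_i^2-1|=o(1)$ w.h.p.

**1. Lower bound.** Simulate the search with the active rows deleted. Condition on the $r_i$, the inactive data and the internal randomness of the search. The queries are then fixed. By (7), the shifts $g_2,\dots,g_J$ and the active rows of the $\xi_i$ keep their original joint law.

In a query $(I,h)$, an active entry equals
$$\mu\sum_{i\in I}r_i^2c(g+h_i-g_i)+\sum_{i\in I}r_i\,\xi_i\cdot P_i\varphi_{b,g+h_i}.$$
Sensor 1 contributes $o(\sqrt L)$ to the first term. For the other sensors we use $\Lambda(\theta)\le\nu^2\theta^2/2$ in Chernoff's bound. The first term thus exceeds $(1-\varepsilon/4)\sqrt{2|I|L}$ with probability at most $e^{-(1-\varepsilon/2-o(1))q}$.

Given the $g_i$, the second term is centered Gaussian with variance at most $\rho_I^2$. It exceeds $(\varepsilon/8)\sqrt{2|I|L}$ with probability $e^{-\Omega(L)}$.

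Take a union bound over the queries and the $Sl$ active atoms. W.h.p. every active entry is at most $(1-\varepsilon/8)\sqrt{2|I|L}$, and so by (F1) it lies below $S$ inactive entries. By induction, the real search receives the simulated answers, and none contains an active atom.

**2. Upper bound.** Choose $\theta>0$ such that $\nu_\theta^2:=2\Lambda(\theta)/\theta^2\ge\nu^2/(1+\varepsilon/4)$. Let
$$p(h)=l^{-1}e^{\theta c(h)-\Lambda(\theta)},\qquad x_g=\sum_hp(h)c(g+h).$$
Then $x_0=\Lambda'(\theta)>0$. The relative entropy of $p$ with respect to the uniform law is
$$d=\theta x_0-\theta^2\nu_\theta^2/2\le x_0^2/(2\nu_\theta^2).$$
Also $x_g<x_0$ for $g\ne0$. To see this, sum over $h$ the convexity inequality
$$e^{\theta c(g+h)}\ge e^{\theta c(h)}\big(1+\theta(c(g+h)-c(h))\big),$$
which is strict at $h=0$.

Let $V=\lceil2(1+\varepsilon/4)L/(\mu x_0)^2\rceil$. Then $V\to\infty$ and $V\log L=o(L)$, so $V\le J$. Evaluate $I=\{1,\dots,V\}$ repeatedly with independent uniform shifts. By Stirling's formula, the empirical law of the $h_i-g_i$ is within $O(1/V)$ of $p$ with probability at least
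$$e^{-Vd-O(\log V)}\ge e^{-((1+\varepsilon/4)^2+o(1))q}.$$
Since $(1+\varepsilon/4)^2<1+\varepsilon$, w.h.p. this happens in some evaluation.

Markov's inequality gives $\sum_{i\le V}a_i\le V\sqrt\mu$ w.h.p. In that evaluation, each active atom $\varphi_{b,g}$ therefore has entry $\mu V(x_g+o(1))$. By (F2), the inactive entries are at most $(1+o(1))\sqrt{2VL}$, while $\mu Vx_0\ge\sqrt{2(1+\varepsilon/4)VL}$. The $S$ largest entries are thus those of $\Delta_1^*$. ∎

## Appendix E: Proof of Corollary 5.1

Here $l\le\log L$ and $l\sim\log L$. Moreover $\gamma\ge1/2$, and $v$ is bounded away from zero by (6). Steps 1 to 4 of Appendix B apply.

**1. Failure.** We show that w.h.p. the blind shifts satisfy $U_j^*\le\sqrt j$ for all $j\le L^2$.

The first $k_0=\lceil l^{1/3}\rceil$ shifts are distinct with probability $1-O(l^{-1/3})$. In that case $U_j^*\le1$ for $j\le k_0$.

For $k=2^ik_0\le L^2$, Bernstein's maximal inequality gives
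$$\mathbb P\Big(\max_{j\le2k}U_j(g)>\sqrt k\Big)\le\exp\Big(-\frac{(\sqrt k-1)^2}{4k/(l-1)+2\sqrt k/3}\Big)\le e^{-c_0\min(l,\sqrt k)},$$
with $c_0>0$ an absolute constant. The sum over $g$ and $i$ is
$$O\big(l\,e^{-c_0l}\log L+l\,e^{-c_0l^{1/6}}\big)=o(1).$$

Hence $\mu(U_{j-1}^*+1)\le\mu(\sqrt{j-1}+1)\le\mu\sqrt{2j}$. Since $\mu^2\le(1-\varepsilon)L$, this is (11), and step 2 of Appendix B gives $R_J=0$ for all $J\ge2$.

**2. Success.** If $\mu^2\ge(1+\varepsilon)L$, then $2\mu-2\omega>\lambda_2$. The candidate $h_2=0$ has $U_2^*=2$, so by (13) the second step of GJT is a contact. Steps 3 and 4 of Appendix B conclude. ∎
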